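# A short proof of a corrected convergence theorem for an infeasible proximal bundle algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** Hoseini Monjezi and Nobakhtian stated a global convergence theorem for an infeasible proximal bundle algorithm for nonsmooth nonconvex constrained problems. We show by examples that the theorem is false as printed, and we give a short proof of a corrected version. As in the original, the variable ranges over a convex compact set, the convexification and proximal parameters are bounded above, and the proximal parameter is nondecreasing during a final run of null steps. We add two conditions, neither of which can be omitted. Aggregate planes carried to a new center must satisfy an error bound, which a one-line safeguard enforces, and the proximal parameter must stay away from zero at serious steps. Then, for locally Lipschitz data, every accumulation point of the serious iterates is stationary, and so is the last serious iterate if there is one and it lies in the compact set. The proof rests on one inequality for the slopes of the cutting planes.

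**Keywords** Nonsmooth optimization · Nonconvex optimization · Proximal bundle method · Improvement function · Aggregation

**Mathematics Subject Classification** 90C26 · 90C30 · 49J52 · 65K05

## 1 Introduction

This paper is concerned with the problem

$$\min_{x\in X} f(x)\quad\text{subject to}\quad g(x)\le 0, \tag{1}$$

where $f,g:\mathbb R^n\to\mathbb R$ are locally Lipschitz and $X\subset\mathbb R^n$ is nonempty, convex and compact.

A convergence proof for a nonconvex bundle method has to show that the aggregate subgradients approach the Clarke subdifferential. Three ways of doing so are relevant here. Kiwiel [10,11], building on Mifflin [13], attaches a distance measure to each subgradient and represents the aggregate as a convex combination of past subgradients; see also [5]. For the redistributed method of [6], Hare, Sagastizábal and Solodov [7] assume a bound on the number of active planes and extract convergent subsequences of the multipliers and subgradients. Noll [14] passes through an upper envelope of all possible cutting planes, as do [3,4]. Constraints are treated through the improvement function in [11,12,15,16].

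Hoseini Monjezi and Nobakhtian [8] combine the redistributed method with the improvement function and aggregation, and they follow the envelope approach. Their main result [8, Theorems 1 and 2] asserts convergence to stationary points for regular $f$ and $g$. They treat unconstrained problems without regularity in [9].

The result of [8] cannot be proved as printed, for two reasons.

- Aggregate planes are carried from one center to the next, but the envelope estimate [8, Lemma 5(ii)] is verified for oracle planes only. A carried aggregate can act as a false constraint, and then both theorems fail (Examples 1 and 2).
- The proof of [8, Theorem 1] uses that the steps tend to zero, which does not follow if the proximal parameter tends to zero. The theorem can fail in that case too (Example 3).

We therefore add one condition for each defect, called (A) and (B) below. We also require the last center, if there is one, to lie in $X$. This is automatic once a serious step has been made. Under these conditions we obtain all the conclusions of [8, Theorems 1 and 2], with arbitrary aggregation and from feasible or infeasible starting points. Regularity is needed only to express the conclusion through the improvement function.

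The simplification is Lemma 1. It bounds the distance from the slope of a plane to the limiting set of subgradients, and the bound is preserved by every operation of the algorithm. We thus need no envelope, no comparison of the models at successive centers, and no representation of an aggregate by past subgradients. A single limit argument then covers finite termination, serious steps and null steps.

The other ingredients are known. The radius of a plane and the safeguard in Sect. 3.3 adapt Kiwiel's distance measure [10,11]. That small errors force the sample points toward the center is used in [7]. The serious-step estimate is that of [15], and the null-step estimate is classical [2]. Both also appear in [8], and we prove them here.

Section 2 fixes notation and Sect. 3 describes the algorithm. Section 4 contains the proof, Sect. 5 the counterexamples, and Sect. 6 concludes.

## 2 Preliminaries

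We write $t^+=\max\{t,0\}$, and $g^+(x)=\max\{g(x),0\}$. The normal cone to $X$ at $x\in X$ is

$$N_X(x)=\{v:\langle v,y-x\rangle\le0\ \text{ for all } y\in X\}.$$

It is the subdifferential of the indicator function $I_X$, and it is empty for $x\notin X$.

Let $\partial\phi$ denote the Clarke subdifferential of a locally Lipschitz function $\phi$. It has nonempty convex compact values and is bounded on compact sets. It is also upper semicontinuous: if $z_i\to x$ and $\xi_i\in\partial\phi(z_i)$, then $\operatorname{dist}(\xi_i,\partial\phi(x))\to0$ [1, Propositions 2.1.2 and 2.1.5].

### 2.1 The improvement function

The improvement function of (1) is $h(y,x)=\max\{f(y)-f(x),\,g(y)\}$. Define the nonempty convex compact set

$$D(x)=\begin{cases}\partial f(x), & g(x)<0,\\ \operatorname{conv}\big(\partial f(x)\cup\partial g(x)\big), & g(x)=0,\\ \partial g(x), & g(x)>0.\end{cases}$$

We call $x^*\in X$ *stationary* if

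$$0\in D(x^*)+N_X(x^*). \tag{2}$$

According as $g(x^*)$ is negative, zero or positive, (2) says that $x^*$ is a KKT point of (1), a Fritz John point of (1), or a stationary point of the constraint violation on $X$.

If $f$ and $g$ are regular, the rule for pointwise maxima [1, Proposition 2.3.12] shows that $D(x)$ is the Clarke subdifferential of $h(\cdot,x)$ at $x$. Then (2) is exactly the conclusion $0\in\partial h(x^*,x^*)+\partial I_X(x^*)$ of [8].

## 3 Description of the algorithm

We recall the algorithm of [8] with zero stopping tolerance. The only addition is a number $r$ attached to each plane, which has no effect on the iterates.

### 3.1 Model function

At iteration $l$ the *center* $x=x^k$ is the latest serious iterate. A *plane* is an affine function

$$p(y)=g^+(x)-c+\langle s,y-x\rangle,$$

with *error* $c$ and *slope* $s$, together with a *radius* $r\ge0$. We identify it with the triple $(c,s,r)$.

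The bundle consists of oracle elements and aggregate planes. An *oracle element* is a point $z$, either $x^0$ or an earlier trial point, with subgradients $\xi_f\in\partial f(z)$ and $\xi_g\in\partial g(z)$. It gives one *oracle plane* $p_\phi$ for each $\phi\in\{f,g\}$, with

$$c=a_\phi(x)+e_\phi+\frac{\eta_l}{2}\|z-x\|^2,\qquad s=\xi_\phi+\eta_l(z-x). \tag{3}$$

Here

$$e_\phi=\phi(x)-\phi(z)-\langle\xi_\phi,x-z\rangle,\qquad a_f=g^+,\qquad a_g=g^+-g.$$

For a fixed $\omega>0$, the rule [8, (7)] for the convexification parameter $\eta_l$ is equivalent to

$$\eta_l\ge2\omega\quad\text{and}\quad c\ge\frac\omega2\|z-x\|^2\ \text{ for every oracle plane.} \tag{4}$$

We give an oracle plane the radius $r=\sqrt c$. Substituting $y=z$ gives

$$\max\{p_f(z),p_g(z)\}=h(z,x)+\frac{\eta_l}2\|z-x\|^2\ge h(z,x). \tag{5}$$

The model $H_l$ is the maximum of the oracle planes and the aggregate planes in the bundle. For a proximal parameter $\mu_l>0$, let $y^l$ be the minimizer and $V_l$ the optimal value in

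$$V_l=\min_{y\in X}\Big\{H_l(y)+\frac{\mu_l}2\|y-x^k\|^2\Big\}.$$

By optimality, there are $v_l\in N_X(y^l)$ and a convex combination $\hat p_l=(\hat c_l,\hat s_l,\hat r_l)$ of the triples of the planes active at $y^l$ such that

$$\hat s_l+v_l=\mu_l(x^k-y^l). \tag{6}$$

This $\hat p_l$ is the new *aggregate plane*. In [8], $\hat c_l$ and $\hat s_l$ are written $\widehat e^{\,k}_l$ and $\widehat\xi^{\,k}_l$.

### 3.2 Acceptance test

The predicted decrease is

$$\delta_l=\hat c_l+\frac{\mu_l}2\|y^l-x^k\|^2 .$$

For a fixed $m\in(0,1)$, the step is *serious* if

$$h(y^l,x^k)\le g^+(x^k)-m\delta_l, \tag{7}$$

and *null* otherwise.

Since $\hat p_l(y^l)=H_l(y^l)$, expanding the square and using (6) gives

$$\hat p_l(y)+\frac{\mu_l}2\|y-x^k\|^2=V_l-\langle v_l,y-y^l\rangle+\frac{\mu_l}2\|y-y^l\|^2, \tag{8}$$

where $\langle v_l,y-y^l\rangle\le0$ for $y\in X$. If $x^k\in X$, the choice $y=x^k$ yields

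$$V_l\le g^+(x^k)-\delta_l,\qquad\text{with equality if } v_l=0. \tag{9}$$

### 3.3 Updating the model

Oracle planes are always given by (3) at the current center. Aggregate planes do not change at a null step. At a serious step $d=x^{k+1}-x^k$, each aggregate $(c,s,r)$ in the bundle is *transported* to $(c',s',r')$, where

$$s'=s-\eta_l d,\qquad r'=r+\|d\|, \tag{10}$$

$$c'=c-\langle s,d\rangle+\frac{\eta_l}2\|d\|^2+g^+(x^{k+1})-g^+(x^k)+\big(f(x^{k+1})-f(x^k)\big)^+. \tag{11}$$

The formulas for $s'$ and $c'$ are [8, (14a), (14b)].

Rule (4) protects oracle planes, but nothing in [8] protects transported aggregates. The missing counterpart of (4) is the following condition.

**(A)** *There is $\kappa\in(0,1]$ such that $c'\ge\kappa\,(r')^2$ for every transported aggregate.*

Oracle planes have $c=r^2$, and the set $\{(c,r):c\ge\kappa r^2\}$ is convex. Hence (A) implies

$$c\ge\kappa r^2\quad\text{for every plane.}\tag{12}$$

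In particular, $\delta_l\ge0$ under (A).

**Remark 1** Condition (A) can be enforced for any $\kappa\in(0,1]$, however small, by replacing $c'$ with $\max\{c',\kappa (r')^2\}$. One may instead discard a transported aggregate that violates it. The proofs in Sect. 4 never use (11), so they apply verbatim with either safeguard.

### 3.4 Statement of the algorithm

**Algorithm 1**

*Step 1* Fix $m\in(0,1)$, $\omega>0$, an integer $N\ge3$ and $x^0\in\mathbb R^n$. Start the bundle with an oracle element at $x^0$. Set $k=0$ and $l=1$.

*Step 2* Choose $\mu_l>0$ and $\eta_l$ satisfying (4). Compute $y^l$, $\hat p_l$ and $\delta_l$.

*Step 3* If $\delta_l\le0$, stop.

*Step 4* Declare the step serious or null according to (7).

*Step 5* If the bundle has at least $N$ members, counting both oracle elements and aggregates, delete at least two of them, but not the oracle element at $x^k$. In all cases, add $\hat p_l$ and an oracle element at $y^l$.

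*Step 6* If the step is serious, set $x^{k+1}=y^l$, transport the aggregates by (10) and (11), and increase $k$ by one.

*Step 7* Increase $l$ by one and return to Step 2.

## 4 Convergence analysis

Throughout this section, $\{\eta_l\}$ is bounded above by some $\bar\eta$, as in [8]. All centers and oracle points lie in the compact set $X\cup\{x^0\}$. So the subgradients in (3) are bounded, and the slopes of all oracle planes have norm at most some constant $M$.

**Lemma 1** *Let $\eta_l\le\bar\eta$ for all $l$. For each $x^*\in X$ and $\varepsilon>0$ there is a constant $K$ such that every plane $(c,s,r)$ formed by Algorithm 1, at any center $x$, satisfies*

$$\operatorname{dist}\big(s,D(x^*)\big)\le\varepsilon+K\big(2r+\|x-x^*\|\big). \tag{13}$$

*Proof* Consider oracle planes first. If no $K$ works for them, choose for each $i\in\mathbb N$ an oracle plane that violates (13) with $K=i$. After passing to a subsequence, all of these come from the same $\phi\in\{f,g\}$. The left side of (13) is bounded, so along this sequence $x\to x^*$ and $c=r^2\to0$. By (4), $z\to x^*$, and hence $e_\phi\to0$. Now (3) gives

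$$s-\xi_\phi\to0\qquad\text{and}\qquad a_\phi(x^*)=0.$$

The equality means $g(x^*)\le0$ if $\phi=f$, and $g(x^*)\ge0$ if $\phi=g$. In both cases $\partial\phi(x^*)\subseteq D(x^*)$. Upper semicontinuity of $\partial\phi$ gives $\operatorname{dist}(s,D(x^*))\to0$, although this distance exceeds $\varepsilon$. So some $K$ works for all oracle planes, and we may take $K\ge\bar\eta$.

Every other plane arises from oracle planes by finitely many convex combinations and transports. Convex combinations preserve (13), because its left side is convex in $s$ and its right side is affine in $r$. A transport (10) raises the left side by at most $\bar\eta\|d\|$ and the right side by at least $K(2\|d\|-\|d\|)$. So it preserves (13) as well. □

**Lemma 2** *Let $\{\eta_l\}$ and $\{\mu_l\}$ be bounded above, and let* (A) *hold. Suppose that along some sequence of iterations, with repetitions allowed, the centers tend to $x^*$, $\delta_l\to0$, and $\mu_l$ stays away from zero. Then $x^*$ is stationary.*

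*Proof* By (12),

$$\delta_l\ge\kappa\hat r_l^{\,2}+\frac{\mu_l}2\|y^l-x^k\|^2 .$$

Hence $\hat r_l\to0$ and $y^l\to x^*$, so $x^*\in X$. Since $\varepsilon$ in Lemma 1 is arbitrary, $\operatorname{dist}(\hat s_l,D(x^*))\to0$. Thus $\hat s_l\to\xi\in D(x^*)$ along a subsequence, and $v_l\to-\xi$ by (6). Passing to the limit in $\langle v_l,y-y^l\rangle\le0$ for $y\in X$ gives $-\xi\in N_X(x^*)$. □

If (A) holds and the algorithm stops, then $\delta_l=0$. Lemma 2, applied to a constant sequence, shows that the last center is stationary. It remains to prove that $\delta_l\to0$ in the two infinite cases. Let $\mathcal S$ be the set of serious iterations. Our second added condition is

**(B)** $\ \inf_{l\in\mathcal S}\mu_l>0$.

**Theorem 1** *Let $f$ and $g$ be locally Lipschitz, let $\{\eta_l\}$ and $\{\mu_l\}$ be bounded above, and let* (A) *and* (B) *hold. If Algorithm 1 makes infinitely many serious steps, then every accumulation point $x^*$ of $\{x^k\}$ is stationary. Thus $x^*$ is a KKT point, a Fritz John point, or a stationary point of the constraint violation on $X$. If $f$ and $g$ are regular, then $0\in\partial h(x^*,x^*)+\partial I_X(x^*)$.*

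*Proof* If $g(x^k)>0$ for all $k$, then (7) gives $m\delta_l\le g(x^k)-g(x^{k+1})$ at every serious step. Otherwise $g(x^k)\le0$ for some $k$. From then on, (7) gives $g(x^{k+1})\le0$ and $m\delta_l\le f(x^k)-f(x^{k+1})$ at every serious step.

Since $f$ and $g$ are bounded on $X$, in both cases $\sum_{l\in\mathcal S}\delta_l<\infty$. Apply Lemma 2 to serious iterations whose centers tend to $x^*$. The last two assertions follow from Sect. 2.1. □

**Theorem 2** *Let $f$ and $g$ be locally Lipschitz, let $\{\eta_l\}$ and $\{\mu_l\}$ be bounded above, and let* (A) *hold. Suppose that Algorithm 1 ends with infinitely many null steps at a center $x^*\in X$, and that $\{\mu_l\}$ is eventually nondecreasing. Then $x^*$ has all the properties stated in Theorem 1.*

*Proof* Take $l$ so large that the center is $x^*$ and the proximal parameters no longer decrease. By Step 5, $H_{l+1}\ge\hat p_l$. So (8) with $y=y^{l+1}$ gives

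$$V_{l+1}\ge V_l+\frac{\mu_l}2\|y^{l+1}-y^l\|^2 .$$

By (9), $V_l\le g^+(x^*)$. Hence $\{V_l\}$ converges. Since $\mu_l$ stays away from zero, $y^{l+1}-y^l\to0$.

The model $H_{l+1}$ also contains the two oracle planes at $y^l$. Using (5), the failure of (7), and then (9), we obtain

$$V_{l+1}+M\|y^{l+1}-y^l\|\ \ge\ h(y^l,x^*)\ >\ g^+(x^*)-m\delta_l\ \ge\ V_l+(1-m)\delta_l .$$

Therefore $\delta_l\to0$, and Lemma 2 applies. □

The hypothesis $x^*\in X$ in Theorem 2 excludes only the case where $x^0\notin X$ and no step is ever serious. In that case $N_X(x^*)$ is empty and (2) cannot hold.

**Remark 2** When there are finitely many serious steps, (A) holds as soon as all transported errors are positive. This is always so for a step from a center $x^k\in X$ with $g(x^k)\le0$. Indeed, (7) then gives $g(x^{k+1})<0$ and $f(x^{k+1})<f(x^k)$. For an aggregate $p$, (11) and (9) now yield

$$c'=-p(y^l)+\frac{\eta_l}2\|d\|^2\ge -H_l(y^l)\ge -V_l\ge\delta_l>0 .$$

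So for a feasible starting point, [8, Theorem 2] holds exactly as printed.

## 5 Counterexamples

In each example, Algorithm 1 runs without a safeguard and all hypotheses of the corresponding theorem of [8] hold. In Examples 1 and 2 we take $N=4$. Whenever Step 5 calls for deletion there, we keep only the oracle element at the center and the first aggregate.

### 5.1 Theorem 1 fails without (A)

**Example 1** Let $X=[0,11]$ and $f(x)=x$. Let $g$ be smooth, with $g(0)=110$, $g'(0)=-10$, and $g=-2$ on $[4,12]$. Take $x^0=0$, $\omega=2$, $\eta_l=4$ and $\mu_l=1$.

The first model is $\max\{y,\,110-10y\}$. It gives $y^1=10$, $\hat p_1(y)=110-10y$ and $\delta_1=50$. Since $h(10,0)=10$, the step is serious. Transport turns $\hat p_1$ into the plane with $c=200$ and $s=-50$. This is the tangent at $10$ to the concave function

$$q(y)=-2(y-5)(y+10).$$

As long as the centers are feasible and decrease, (10) and (11) keep this plane tangent to $q$ at the center. Hence $H_l\ge q$.

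We show by induction that every later step is serious and leads from a center $x\in(5,10]$ to a point of $(5,x)$ at distance less than $2$ from $x$.

First, $\eta_l=4$ satisfies (4). For $z\in[5,10]$ we have $e_f=e_g=0$. The element at $z=0$ is deleted in the third iteration, so after the first step it is used only at $x^1=10$ and $x^2>8$. Its two errors are $2x^2$ and $2x^2+10x-110$, and both are at least $x^2$ for $x\ge8$.

By (4) and Remark 2, every plane except $y\mapsto y-x$ is negative at $x$. So $H_l(y)=y-x$ near $x$, and $V_l<0$. The bound $H_l(y)\ge y-x$ now gives $x-2<y^l<x$, and the bound $H_l\ge q$ gives $y^l>5$. Thus $v_l=0$, and $\delta_l=-V_l>0$ by (9). Finally,

$$h(y^l,x)=y^l-x\le H_l(y^l)\le V_l=-\delta_l,$$

so the step is serious. This completes the induction.

The centers converge to some $x^*\in[5,10)$. There $g(x^*)=-2$, $f'(x^*)=1$ and $N_X(x^*)=\{0\}$, so $x^*$ is not stationary.

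### 5.2 Theorem 2 fails without (A)

**Example 2** Let $X=[-3,3]^2$, $f=0$, and

$$g(x)=\max\{x_1,\,1+x_2\}+\beta(x).$$

Here $\beta$ is smooth, vanishes for $\|x\|\ge1/2$, and satisfies $\beta(0)=2$ and $\nabla\beta(0)=(-1,-1)$. Then $g$ is regular, $g(0)=3$ and $\nabla g(0)=(-1,0)$. Take $x^0=0$, $\omega=1$, $\mu_l=1$, $\eta_1=2$, and $\eta_l=3$ for $l\ge2$.

The first model is $\max\{0,\,3-y_1\}$. It gives $\delta_1=1/2$ and a serious step to $x^1=(1,0)$, where $g(x^1)=1$. The transported aggregate is $1-3(y_1-1)$, whose error is zero. Let the oracle return $\xi_g=(0,1)$ at $x^1$.

We show by induction that every later step is null and has $y_1^l>1$. Rule (4) holds, because $e_g=-1$ for $z=0$, while $e_g\ge0$ for $z_1\ge1$ by convexity of the maximum term.

All errors are nonnegative. A plane with zero error has its slope in the segment joining $(-3,0)$ and $(0,1)$, so it decreases in the direction $(1,-1)$. Hence $V_l<1=H_l(x^1)$, which gives $y^l\ne x^1$ and $\delta_l>0$. Moreover, $1-3(y_1^l-1)\le V_l<1$. Thus $g(y^l)\ge y_1^l>1$, and the step is null.

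The last center $x^1$ is interior to $X$, and $D(x^1)=\operatorname{conv}\{(1,0),(0,1)\}$ does not contain $0$. So $x^1$ is not stationary.

### 5.3 Theorem 1 fails without (B)

**Example 3** Let $X=[-1,1]^2$, $g=-10$, and let $Q(a,b)=(-b,a)$ be the rotation through a right angle. Let $f$ be smooth, with $f\circ Q=f$ and $f(x)=-x_1x_2$ near $(1,0)$. Take $N=3$, $m\le1/2$, $\omega=1$ and $\eta_l=2$. For a small $t_0>0$, put $t_k=4^{-k}t_0$ and $x^0=(1,-t_0)$. At the center $x^k$ use $\mu_l=t_k/(1-t_{k+1})$.

We show by induction that all steps are serious, that $x^k=Q^k(1,-t_k)$, and that each new aggregate is the $f$-plane at the center. By symmetry we may assume that the center is $x=(1,-t)$, where $t=t_k$. Then $f(x)=t$ and $\nabla f(x)=(t,-1)$. The previous center, if there is one, is $(-4t,-1)$, where the gradient is $(-1,-4t)$. Since $N=3$, the bundle contains only the oracle elements at these two centers and the last aggregate.

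With the $f$-plane at $x$ as the only plane, the subproblem would have the solution

$$y=(t/4,\,1)=Q(1,-t/4).$$

As $t\to0$, the value of this plane at $y$ tends to $-1$. The values at $y$ of the previous $f$-plane and of the transported aggregate both tend to $-2$. Those of the two $g$-planes tend to $-10$ and $-12$. So, for small $t_0$, we have $y^l=y$ and only the $f$-plane at $x$ is active.

The errors of the previous $f$-plane and of the transported aggregate both tend to $3$. The squared distance between the centers, which equals the squared radius of that aggregate, tends to $2$. Hence (4) holds, and (A) holds with $\kappa=1$.

Finally, $\delta_l=\frac{\mu_l}2\|y-x\|^2$ satisfies $\delta_l/t\to1$, while $h(y,x)=-3t/4$. So the step is serious for small $t_0$, which completes the induction.

The point $x^*=(1,0)$ is an accumulation point of the centers. There $D(x^*)=\{(0,-1)\}$ and $N_X(x^*)=[0,\infty)\times\{0\}$, so $x^*$ is not stationary.

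## 6 Conclusions

The convergence theorems of [8] are false as printed. They become true, with their other hypotheses retained, when transported aggregates satisfy (A), the proximal parameter satisfies (B), and the last center, if there is one, lies in $X$. An implementation can enforce all three requirements, and the examples show that neither (A) nor (B) can be dropped. The proof reduces to the invariant inequality (13) and two standard estimates for the predicted decrease. As in [8], boundedness of $\{\eta_l\}$ remains an assumption.
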